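\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From bounded to convergent gradient paths:\\ an integral test for early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test error guarantees for early stopped gradient descent in a Hilbert space often rest on keeping the gradient path in a ball around the risk minimizer $w_*$. We ask when the path actually reaches $w_*$. For well-specified logistic regression, we give an exact answer in terms of the law of the covariate norm $\|X\|$, assumed square integrable. Stopping after $T_n$ steps on $n$ samples is consistent in norm for all models with this law if and only if $T_n\to\infty$, $T_n=O(\sqrt n)$ and
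\[
\int_1^\infty\frac{-\log\PP(\|X\|>r)}{r^2}\,dr=\infty .
\]
For every law with a finite integral and every $\varepsilon>0$, we construct one model in which, with probability tending to one, all iterates stay at distance at least $(1-\varepsilon)\|w_*\|$ from $w_*$. In the same model, Tikhonov regularization converges at a polynomial rate.
\end{abstract}

\section{Introduction}

Stopping gradient descent early is widely regarded as a substitute for an explicit penalty. For linear models with convex, Lipschitz and smooth losses, Stankewitz, M\"ucke and Rosasco \cite{SMR} justify this view at the level of the excess risk. They obtain the rate $n^{-1/2}$ by treating the empirical iteration as an inexact iteration on the population risk. The central step is their bound on the gradient path \cite[Proposition 4.6]{SMR}: if the covariates are bounded, then the iterates $v_t$ with step size $\gamma$ satisfy, with high probability,
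\begin{equation}\label{eq:SMR}
\|v_t-w_*\|\le\tfrac23\max\{1,3\|w_*\|\}\qquad\text{as long as }\gamma t\lesssim\sqrt n .
\end{equation}

An explicit penalty achieves more. Tikhonov regularization recovers $w_*$ in norm, and it needs only a second moment of the covariates to do so. Convergence in norm controls the predictions at all inputs, including those that are rare in training, and in infinite dimension it does not follow from a small excess risk. This suggests three ways of improving \eqref{eq:SMR}: shrinking the radius to zero, extending the horizon beyond $\sqrt n$, and allowing unbounded covariates.

In this paper, we determine how far these improvements can go for well-specified logistic regression. The horizon cannot be extended. The best asymptotic radius is either $0$ or $\|w_*\|$, and an integral test on the tail of $\|X\|$ decides between the two. For instance, the tail $\exp(-r/\log r)$ guarantees that early stopping recovers $w_*$. With the tail $\exp(-r/\log^2r)$, gradient descent may never improve appreciably on its initialization, however large the sample and whichever stopping rule is used. For covariates bounded by $\kappa$, the same failure can persist up to sample sizes nearly exponential in $\kappa$.

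Our main contribution is the counterexample. It uses inexact optimization to prove a lower bound: we write down a path that never approaches $w_*$, and then design a logistic model for which this path is a gradient iteration with summable errors.

Section \ref{sec:setting} fixes the setting. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:tools} explains the components of the analysis. All proofs are in the appendices.

\section{Learning with gradient methods and consistency in norm}\label{sec:setting}

Let $\cH$ be a real, separable Hilbert space and $\mathcal Y\subset\mathbb R$. We observe i.i.d.\ copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\cH\times\mathcal Y$. For a measurable loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$, the population and empirical risks are
\[
\cL(w)=\E\,\ell(Y,\ip Xw),\qquad \hL(w)=\frac1n\sum_{i=1}^n\ell(Y_i,\ip{X_i}w).
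\]
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{(Mom):} Either $\|X\|\le\kappa$ almost surely, or $\E\|X\|^2<\kappa^2$.
\item[\textbf{(A2)}] \textbf{(Min):} The risk $\cL$ is finite and has a unique minimizer $w_*\in\cH$.
\end{enumerate}
Both alternatives in (Mom) ensure that $\frac1n\sum_i\|X_i\|^2\le\kappa^2$ with probability tending to one.

\begin{definition}[Gradient paths]
For a step size $\gamma>0$, the empirical and population gradient paths are given by $v_0=w_0=0$ and
\[
v_{t+1}=v_t-\gamma\nabla\hL(v_t),\qquad w_{t+1}=w_t-\gamma\nabla\cL(w_t).
\]
A bar denotes averaging, as in $\overline v_T=\frac1T\sum_{t=1}^Tv_t$. We set
\[
\err_T=\min\{\|v_T-w_*\|,\|\overline v_T-w_*\|\}.
\]
\end{definition}

An estimator is \emph{consistent in norm} if its distance to $w_*$ tends to zero in probability, with the distribution of $(X,Y)$ held fixed. Our benchmark is the Tikhonov estimator $\widehat w^\lambda$, which minimizes $\hL(w)+\frac\lambda2\|w\|^2$.

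\section{Main results and discussion}\label{sec:main}

We use the following conditions on the loss. They refer to its second argument and hold for all $y\in\mathcal Y$.
\begin{enumerate}
\item[\textbf{(A3)}] \textbf{(Conv):} $\ell(y,\cdot)$ is convex.
\item[\textbf{(A4)}] \textbf{(Lip):} $\ell(y,\cdot)$ is $L$-Lipschitz.
\item[\textbf{(A5)}] \textbf{(Smooth):} $\ell'(y,\cdot)$ exists and is $M$-Lipschitz.
\item[\textbf{(A6)}] \textbf{(SC):} $\ell(y,\cdot)$ is $C^3$ and $|\ell'''|\le\nu\ell''$ for some $\nu>0$.
\end{enumerate}
The first three are those of \cite{SMR}. The last is generalized self-concordance \cite{Bach}. We call $\gamma$ \emph{admissible} if $0<\gamma\le1/(\kappa^2M)$.

\begin{definition}[Logistic models]
Let $\sigma(a)=1/(1+e^{-a})$. In a logistic model, $Y\in\{-1,1\}$,
\[
\PP(Y=1\mid X)=\sigma(\ip X{w_*}),\qquad\|w_*\|=1,\qquad\ell(y,a)=\log(1+e^{-ya}).
\]
Let $\mu$ be a probability measure on $(0,\infty)$ with finite second moment. We write $\cP(\mu)$ for the class of logistic models on an infinite-dimensional $\cH$ in which $\|X\|$ has law $\mu$ and no $u\neq0$ is almost surely orthogonal to $X$.
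\end{definition}

The logistic loss satisfies (A3)--(A6) with $L=\nu=1$ and $M=1/4$, and
\begin{equation}\label{eq:loggrad}
\nabla\cL(w)=-\E\big[\big(\sigma(-\ip Xw)-\sigma(-\ip X{w_*})\big)X\big].
\end{equation}
By strict convexity, every model in $\cP(\mu)$ satisfies (Min). Together with $\mu$, we always fix a constant $\kappa$ for which (Mom) holds.

\subsection{Formulation of main results}

With the convention $-\log0=\infty$, define
\[
\Psi(r)=-\log\mu((r,\infty)),\qquad\cI(\mu)=\int_1^\infty\frac{\Psi(r)}{r^2}\,dr .
\]
The integral is infinite for bounded, sub-Gaussian and sub-exponential norms. If $\Psi(r)=r/\log^pr$ for large $r$, it is infinite exactly when $p\le1$. Its finiteness is unaffected by rescaling $X$, so the normalization $\|w_*\|=1$ is no restriction.

\begin{theorem}[Integral test]\label{thm:test}
Fix $\mu$, an admissible $\gamma$ and positive integers $(T_n)$. Then $v_{T_n}$ is consistent in norm for every model in $\cP(\mu)$ if and only if
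\begin{equation}\label{eq:conditions}
\cI(\mu)=\infty,\qquad T_n\to\infty\qquad\text{and}\qquad T_n=O(\sqrt n).
\end{equation}
The same holds for $\overline v_{T_n}$. Moreover, \eqref{eq:conditions} is sufficient for every loss and distribution that satisfy (A1)--(A6) and $\|X\|\sim\mu$.
\end{theorem}

When the integral is finite, the failure is much stronger than inconsistency.

\begin{theorem}[No progress at any stopping time]\label{thm:lower}
Let $\cI(\mu)<\infty$ and $\varepsilon\in(0,1)$. There is a model in $\cP(\mu)$ such that
\[
\inf_{\gamma\ \mathrm{admissible}}\ \PP\Big(\inf_{T\ge1}\err_T\ge1-\varepsilon\Big)\longrightarrow1\qquad\text{as }n\to\infty .
\]
In the same model, $\|\widehat w^\lambda-w_*\|=O_\PP(n^{-1/6})$ for $\lambda=n^{-1/3}$.
\end{theorem}

The model depends on neither $n$ nor $\gamma$. Since the infimum over $T$ is inside the probability, the bound covers data-driven stopping rules and even rules that know $w_*$. The constant $1$ is optimal, because Proposition \ref{prop:conc} below gives $\|v_t-w_*\|\le\|w_*\|+o_\PP(1)$ for $\gamma t=O(\sqrt n)$. That proposition also shows that the excess risk is still $O_\PP(n^{-1/2})$ at $\gamma t\asymp\sqrt n$. Thus the prediction rate of \cite{SMR} extends to all square integrable covariates, while consistency in norm does not.

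The counterexample is close to the bounded setting. For $\Psi(r)=r/\log^2r$, the largest observed norm is $O_\PP(\log n\,(\log\log n)^2)$. Truncation therefore gives a lower bound under the assumptions of \cite{SMR} themselves.

\begin{corollary}[Bounded covariates]\label{cor:bounded}
For $\varepsilon,\delta\in(0,1)$, there are constants $n_0,\kappa_0,C$ with the following property. For every $\kappa\ge\kappa_0$, there is a logistic model satisfying $\|X\|\le\kappa$ and (Min) such that, for each admissible $\gamma$ and each $n$ with
\[
n_0\le n\le\exp(\kappa/\log^2\kappa),
\]
we have with probability at least $1-\delta$
\[
\inf_{T\ge1}\err_T\ge1-\varepsilon\qquad\text{and}\qquad\|\widehat w^\lambda-w_*\|\le Cn^{-1/6}\quad\text{for }\lambda=n^{-1/3}.
\]
\end{corollary}

On these models, the Tikhonov estimator becomes accurate at a sample size independent of $\kappa$, whereas gradient descent still fails at a nearly exponential one. The three results are proved in Appendix \ref{app:main}.

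\subsection{Discussion of related work}

\textbf{Bounds on the gradient path.}
For least squares with bounded covariates, convergence in norm of early stopped gradient methods is well understood \cite{YRC,RV}. For general convex losses, \eqref{eq:SMR} bounds the path. More recently, Sch\"olpple, Liu and Steinwart \cite{SLS} bound the norm of an iterate by twice that of any comparator with the same empirical risk, and Paik et al.\ \cite{PZTT} derive parallel risk bounds for early stopping and explicit regularization. Theorem \ref{thm:lower} shows that this parallel does not extend to estimating $w_*$.

The comparison of empirical and population paths that we use is taken from Amir, Livni and Srebro \cite{ALS}. Their bound contains a term of order $\gamma t/\sqrt n$, which they show to be necessary when the distribution may depend on $n$. For a fixed distribution under (Min) and a smooth loss, we show that the distance vanishes even at $\gamma t\asymp\sqrt n$. This endpoint is the stopping time chosen in \cite[Theorem 3.4]{SMR}.

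\textbf{Logistic regression.}
Wu et al.\ \cite{WBTY} prove that early stopping gives vanishing excess risk in overparameterized logistic regression with Gaussian design. Chen and Mazumdar \cite{CM} bound the estimation error of gradient descent for Gaussian design in finite dimension. Fast rates for the Tikhonov estimator with bounded covariates are obtained in \cite{MOBR}. We know of no earlier necessary condition on the tail of the design. Integrals of the form $\cI(\mu)$ are familiar from quasi-analyticity and the moment problem \cite{Koo}, although our proofs do not use that theory.

\textbf{Weak versus strong convergence.}
Convex gradient flows with a minimizer converge weakly, and they converge strongly if the function is even \cite{Bru}. Our sufficiency proof follows Bruck's idea of testing past gradients against the reflected current iterate. The difficulty is that the logistic risk need not be symmetric up to any constant when $X$ is unbounded.

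Strong convergence can fail for gradient flows \cite{Bai}, for the proximal point method \cite{Gul} and for alternating projections \cite{Hun}. We borrow from these examples, most directly from Hundal's, the picture of a path that turns from one basis vector to the next. In those constructions, the function or the sets can be chosen freely. Here the loss, the conditional law of the labels and the law of $\|X\|$ are all prescribed, and only the directions of the covariates are at our disposal. The new points are that this freedom suffices exactly when $\cI(\mu)<\infty$, and that the failure holds along the entire empirical path.

\section{From inexact optimization to the integral test}\label{sec:tools}

We use three standard facts, see \cite[Section 3.2]{Bub} or the noiseless case of \cite[Section 4.1]{SMR}. Let $f$ be convex with a $(1/\gamma)$-Lipschitz gradient and let $G=\Id-\gamma\nabla f$. Then $G$ is nonexpansive, and for all $w\in\cH$,
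\begin{align}
f(G^t0)-f(w)&\le\|w\|^2/(2\gamma t),\label{eq:rate}\\
\|Gw-w_*\|^2&\le\|w-w_*\|^2-\gamma\ip{\nabla f(w)}{w-w_*}\quad\text{if $w_*$ minimizes $f$.}\label{eq:fejer}
\end{align}
For admissible $\gamma$, these apply to $\cL$, so that $\|w_t-w_*\|$ is nonincreasing. They apply to $\hL$ whenever $\frac1n\sum_i\|X_i\|^2\le\kappa^2$.

\subsection{Path concentration and its horizon}

Up to times of order $\sqrt n$, it is enough to study the population path.

\begin{proposition}[Path concentration]\label{prop:conc}
Assume (A1)--(A5). For every $C>0$ and every sequence of admissible step sizes $\gamma=\gamma_n$,
\[
\max_{t\le C\sqrt n/\gamma}\|v_t-w_t\|\to0\quad\text{in probability}.
\]
Moreover, $\cL(v_t)-\cL(w_*)\le\|w_*\|^2/(2\gamma t)+O_\PP(n^{-1/2})$ uniformly over $1\le t\le C\sqrt n/\gamma$.
\end{proposition}

Just beyond this horizon, label noise can drive the path to infinity. Write $\cH=\cH_0\oplus\cH_1$, where $\cH_1$ has an infinite orthonormal basis $E$.

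\begin{proposition}[Unbounded gradient path]\label{prop:blow}
Let $\omega_n\to\infty$. There is a probability measure $\zeta$ on $E$, charging every element, with the following property. Consider a logistic model with $w_*\in\cH_0$ and $X\in\cH_0\cup\cH_1$. Suppose that the part of the law of $X$ in $\cH_1$ is the image of $\mu'\otimes\zeta$ under $(\rho,e)\mapsto\rho e$, for a nonzero measure $\mu'$ on $(0,\infty)$. Then
\[
\inf\{\err_T:\ \gamma>0,\ \gamma T\ge\omega_n\sqrt n\}\to\infty\quad\text{in probability}.
\]
\end{proposition}

\subsection{Convergence of the population path}

\begin{proposition}[Convergent population path]\label{prop:pos}
Assume (A1)--(A6), let $\gamma$ be admissible and let $\|X\|\sim\mu$. If $\cI(\mu)=\infty$, then $\|w_t-w_*\|\to0$.
\end{proposition}

At time $t$, covariates beyond the upper $t^{-4}$-quantile $r_t$ of $\|X\|$ are negligible. If the path stays away from $w_*$, the proof bounds $\sum_t1/(tr_t)$ in terms of the total decrease in \eqref{eq:fejer}, which is finite. This series diverges when $\cI(\mu)=\infty$.

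\subsection{An inexact gradient path that does not converge}

Let $e_0,e_1,\dots$ be an orthonormal basis of $\cH_0$. Consider positive integers $N_0,N_1,\dots$ with
\[
\theta_j=\frac{\pi}{2N_j},\qquad\Theta=\sum_{j\ge0}\theta_j\le\frac14 .
\]
We enumerate the pairs $(j,i)$ with $j\ge0$ and $1\le i\le N_j$ lexicographically by $k=1,2,\dots$. For $k=(j,i)$, we say that $k$ is in \emph{block} $j$, write $\theta(k)=\theta_j$ and set
\[
d_k=\cos(i\theta_j)e_j+\sin(i\theta_j)e_{j+1},\qquad a_k=-\sin(i\theta_j)e_j+\cos(i\theta_j)e_{j+1}.
\]
With $\eta_0=\theta_0^2$ and $\eta_j=\theta_j$ for $j\ge1$, define the segments
\[
S_k=\{d_k-sa_k:\ \eta_j\le s\le\eta_j+\sin\theta_j-\theta_j^2\},
\]
oriented in the direction $a_k$. The segments of block $j$ follow the quarter circle from $e_j$ to $e_{j+1}$. They will carry an approximation of the error $w_t-w_*$.

\begin{lemma}[Geometry of the segments]\label{lem:geo}
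Let $k=(j,i)$ and $u\in S_k$.
\begin{enumerate}
\item[(i)] We have $1\le\|u\|\le2$ and $\ip u{a_k}\le-\eta_j$. The length of $S_k$ lies in $[\theta_j/2,\theta_j-\theta_j^2]$.
\item[(ii)] Let $l<k$. If $i\ge2$ and $l=(j,i-1)$, then $\ip u{a_l}\ge\theta_j^2-\eta_j$. In all other cases $\ip u{a_l}\ge0$, with equality if $l$ is in a block $j'\le j-2$.
\item[(iii)] The distance from $e_0$ to the start of $S_1$, together with all gaps between the end of a segment and the start of the next, sums to at most $7\Theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Inexact gradient descent: Lower bound]\label{lem:shadow}
Let $f$ be differentiable on $\cH_0$, let $G=\Id-\gamma\nabla f$ be nonexpansive, and set $u_t=G^te_0$. Suppose that there are numbers $0<b_k\le q_k$ and functions $\varphi_k:S_k\to[b_k,q_k]$ such that $\gamma q_1\le\theta_0^2$ and, for all $k$,
\begin{align}
\|\nabla f(u)+\varphi_k(u)a_k\|&\le4\theta(k)\varphi_k(u)\qquad\text{for }u\in S_k,\label{eq:angle}\\
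q_{k+1}&\le\theta(k)\,\theta(k+1)^2\,b_k.\label{eq:lac}
\end{align}
Then $\min\{\|u_T\|,\|\overline u_T\|\}\ge1-32\Theta$ for all $T\ge1$.
\end{lemma}

It remains to realize these conditions with a logistic risk.

\begin{proposition}[Non-convergent population path]\label{prop:neg}
Let $\cI(\mu)<\infty$, $\varepsilon\in(0,1)$ and $w_*=-e_0$. There are unit vectors $x_k$ with dense span in $\cH_0$, one of which equals $w_*$, and nonzero measures $\mu_k$ with $\sum_k\mu_k\le\mu/2$, such that the following holds. Consider the logistic model on $\cH_0$ in which $X=\rho x_k$ with probability $\mu_k(d\rho)$, and $X=0$ with the remaining probability. Then, for every admissible $\gamma$ and all $T\ge1$,
\[
\min\{\|w_T-w_*\|,\|\overline w_T-w_*\|\}\ge1-\varepsilon/2 .
\]
\end{proposition}

Informally, covariates in a direction close to $a_k$ push the error along $S_k$. Because the loss is strictly convex, they later pull it back. This pull is exponentially small in the margin $\ip X{w_*}$. In block $j$, we use covariates with weights between $e^{-2\tau_j}$ and $e^{-\tau_j}$, where $\tau_j\asymp2^j$, so a margin of order $\tau_j$ makes the pull negligible. At this level of probability, $\mu$ provides norms $r_j\approx\Psi^{-1}(\tau_j)$. We therefore obtain the margin by tilting $a_k$ towards $w_*$ through an angle of order $\tau_j/r_j$. The tilt is the main error of the inexact iteration, and $\sum_j\tau_j/r_j$ is finite when $\cI(\mu)$ is.

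\section{Conclusion}

For logistic regression, the bounded gradient path of \cite{SMR} can be improved to a convergent one, for all models with a given law of $\|X\|$, exactly when the logarithmic integral of the tail diverges. The horizon $\sqrt n$ is optimal for every law. When the integral is finite, early stopping and Tikhonov regularization can differ completely as estimators of $w_*$.

Our counterexample uses a discrete set of directions with rapidly decreasing weights, so structured designs may tolerate heavier tails. We have also proved necessity only for the logistic loss. Finding the corresponding test for other self-concordant losses remains open.

\appendix

\section{Appendix: Proofs for Section \ref{sec:main}}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}} (No progress at any stopping time)]
Let $P_0$ be the model on $\cH_0$ from Proposition \ref{prop:neg}. It satisfies (Mom), and it satisfies (Min) because the $x_k$ have dense span. Proposition \ref{prop:conc} holds for every sequence of admissible step sizes. Hence, under $P_0$ and for each $C$,
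\[
\sup_{\gamma\ \mathrm{admissible}}\PP\Big(\max_{t\le C\sqrt n/\gamma}\|v_t-w_t\|>\varepsilon/2\Big)\to0 .
\]
By a diagonal argument, this remains true with $C$ replaced by some sequence $\omega_n\to\infty$.

Take $\zeta$ from Proposition \ref{prop:blow} for this sequence, and let $\mu'=\mu-\sum_k\mu_k\ge\mu/2$. Define a logistic model $P$ on $\cH_0\oplus\cH_1$, with the same $w_*$, by replacing the atom $X=0$ of $P_0$ with the image of $\mu'\otimes\zeta$. Then $P\in\cP(\mu)$.

Let $\Pi$ be the orthogonal projection onto $\cH_0$. Every $X_i$ lies in $\cH_0$ or in $\cH_1$. Therefore $(\Pi v_t)$ is the empirical path of the sample $(\Pi X_i,Y_i)$, which is drawn from $P_0$. By the choice of $\omega_n$ and Proposition \ref{prop:neg}, we have $\err_T\ge1-\varepsilon$ for all $T\le\omega_n\sqrt n/\gamma$, with probability tending to one uniformly in $\gamma$. Proposition \ref{prop:blow} covers all larger $T$.

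For the last claim, let $w^\lambda$ minimize $\cL(w)+\frac\lambda2\|w\|^2$. Strong convexity gives
\[
\|\widehat w^\lambda-w^\lambda\|\le\lambda^{-1}\|\nabla\hL(w^\lambda)-\nabla\cL(w^\lambda)\|=O_\PP\big(1/(\lambda\sqrt n)\big).
\]
Put $u=w^\lambda-w_*$ and $z=\ip u{w_*}$. Comparing the penalized risks of $w^\lambda$ and $w_*$ yields $\|w^\lambda\|\le1$, hence $|z|\le2$, and
\[
\cL(w^\lambda)-\cL(w_*)+\tfrac\lambda2\|u\|^2\le-\lambda z .
\]
The conditional excess risk given $X$ is nonnegative. For $X=\rho w_*$, it is at least $\frac12\rho^2\sigma'(3\rho)z^2$ by Taylor's formula. Such covariates have positive probability, so $\cL(w^\lambda)-\cL(w_*)\ge cz^2$ with $c>0$ independent of $\lambda$. Thus $\frac\lambda2\|u\|^2\le-\lambda z-cz^2\le\lambda^2/(4c)$, that is, $\|u\|=O(\sqrt\lambda)$. For $\lambda=n^{-1/3}$, both bounds are of order $n^{-1/6}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:test}} (Integral test)]
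Under \eqref{eq:conditions} and (A1)--(A6), Proposition \ref{prop:pos} gives $w_{T_n}\to w_*$ and $\overline w_{T_n}\to w_*$. Proposition \ref{prop:conc} transfers both limits to the empirical path.

Conversely, $\cI(\mu)=\infty$ is necessary by Theorem \ref{thm:lower}. For the other two conditions, let $\cH_0=\mathbb Rw_*$ and draw $\rho\sim\mu$. Independently, let $X=\rho w_*$ with probability $1/2$, and otherwise let $X=\rho e$ with $e\sim\zeta$. This model is in $\cP(\mu)$ whenever $\zeta$ charges all of $E$.

If $T_n/\sqrt n\to\infty$ along a subsequence, choose $\omega_n\to\infty$ with $\omega_n\sqrt n\le\gamma T_n$ along it. With $\zeta$ from Proposition \ref{prop:blow}, both estimators diverge along that subsequence.

If $T_n=T$ along a subsequence, the estimators converge along it to $w_T$ and $\overline w_T$. The population path stays in $\cH_0$, where the second derivative of $\cL$ is at most $\kappa^2M/2\le1/(2\gamma)$. Hence $\ip{w_*-w_t}{w_*}\ge2^{-t}$ for all $t$, and neither limit equals $w_*$.
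\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:bounded}} (Bounded covariates)]
Choose $\mu$ with $\Psi(r)=2r/\log^2r$ for large $r$, and let $\kappa_1^2$ exceed its second moment. Theorem \ref{thm:lower} provides a model $P$ and constants $n_0,C$ such that the two conclusions hold with probability at least $1-\delta/2$, for each $n\ge n_0$ and $\gamma\le4/\kappa_1^2$.

For $\kappa\ge\kappa_1$, let $P_\kappa$ be $P$ conditioned on $\|X\|\le\kappa$, regarded as a model on the closed span of its covariates. For large $\kappa$, this span contains $w_*$, so $P_\kappa$ is a logistic model satisfying (Min). Both estimators lie in the span of the data and are unaffected by this restriction of the space. In the stated range of $n$, the total variation distance between the two sample laws is at most $ne^{-\Psi(\kappa)}\le\exp(-\kappa/\log^2\kappa)$. This is at most $\delta/2$ for large $\kappa$.
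\end{proof}

\section{Appendix: Proofs for Section \ref{sec:tools}}

Under (Min) and (Conv), every bounded minimizing sequence of $\cL$ converges weakly to $w_*$. Indeed, $\cL$ is weakly lower semicontinuous, so each weak cluster point is a minimizer. In particular, $w_t\rightharpoonup w_*$ by \eqref{eq:rate} and \eqref{eq:fejer}.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:conc}} (Path concentration)]
Let $T=\lfloor C\sqrt n/\gamma\rfloor$, $h_t=v_t-w_t$ and $\xi_t=\nabla\hL(w_t)-\nabla\cL(w_t)$. For an orthogonal projection $Q$, set $\Xi_Q=\gamma\sum_{t<T}\|Q\xi_t\|$. Since $w_t$ is deterministic,
\begin{equation}\label{eq:xi}
\E\|Q\xi_t\|\le L\big(\E\|QX\|^2/n\big)^{1/2},\qquad\E\,\Xi_Q\le CL\big(\E\|QX\|^2\big)^{1/2}.
\end{equation}
We work on the event $\frac1n\sum_i\|X_i\|^2\le\kappa^2$. Nonexpansiveness of $\Id-\gamma\nabla\hL$ gives $\|h_{t+1}+\gamma\xi_t\|\le\|h_t\|$. Consequently,
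\begin{equation}\label{eq:h}
\|h_t\|\le\gamma\sum_{s<t}\|\xi_s\|\qquad\text{and}\qquad\|h_{t+1}\|^2\le\|h_t\|^2-2\gamma\ip{\xi_t}{h_{t+1}}.
\end{equation}
In particular, $\max_{t\le T}\|v_t-w_*\|\le\|w_*\|+\Xi_\Id=O_\PP(1)$. Symmetrization and contraction, see \cite{BM}, give for each $R$
\[
\E\sup_{\|v-w_*\|\le R}\big|(\hL-\cL)(v)-(\hL-\cL)(w_*)\big|\le4\kappa LR/\sqrt n .
\]
Together with \eqref{eq:rate} for $\hL$, this proves the risk bound.

Now let $Q$ have finite rank. We claim that $\max_{t\le T}\|Qh_t\|\to0$ in probability. Over the range $\gamma t\le n^{1/4}$, \eqref{eq:xi} and \eqref{eq:h} give $\max_t\|h_t\|=O_\PP(n^{-1/4})$. Over the remaining range, $v_t$ and $w_t$ have norm $O_\PP(1)$ and excess risk $O_\PP(n^{-1/4})$, uniformly in $t$. By the weak convergence of bounded minimizing sequences, for every $R$,
\[
\sup\{\|Q(w-w_*)\|:\ \|w\|\le R,\ \cL(w)-\cL(w_*)\le\delta\}\to0\qquad\text{as }\delta\to0 .
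\]
This proves the claim.

Finally, we sum the second inequality in \eqref{eq:h} and split the inner product along $Q$ and $\Id-Q$:
\[
\max_{t\le T}\|h_t\|^2\le2\,\Xi_\Id\Big(\max_{t\le T}\|Qh_t\|+\Xi_{\Id-Q}\Big).
\]
By \eqref{eq:xi} and $\E\|X\|^2<\infty$, the choice of $Q$ makes $\E\,\Xi_{\Id-Q}$ arbitrarily small, uniformly in $n$. Since $\Xi_\Id=O_\PP(1)$, the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:blow}} (Unbounded gradient path)]
Decreasing $\omega_n$ and discarding finitely many $n$, we may assume $2\le\omega_n\le\sqrt n$. Let $m(n)=\lceil\log_2\omega_n\rceil$. Each value is taken only finitely often. We can therefore partition $E$ into finite nonempty sets $E_1,E_2,\dots$ with $|E_{m(n)}|\ge n^3$ for all $n$. Let $\zeta$ spread mass $2^{-m}$ uniformly over $E_m$.

Fix $0<\rho_0\le\rho_1$ with $p=\mu'([\rho_0,\rho_1])>0$. Consider the observations $X_i=\rho e$ with $\rho\in[\rho_0,\rho_1]$ and $e\in E_{m(n)}$. Their number is binomial with mean at least $pn/(2\omega_n)\to\infty$, so it is at least $pn/(4\omega_n)$ with probability tending to one. With probability at least $1-1/n$, no direction in $E_{m(n)}$ occurs twice in the sample.

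On these events, for each such observation, $z_t=Y_i\ip{v_t}e$ satisfies
\[
z_0=0,\qquad z_{t+1}=z_t+\frac{\gamma\rho}n\,\sigma(-\rho z_t).
\]
Hence $z_t\ge\min\{1,c\gamma t/n\}$ with $c=\rho_0\sigma(-\rho_1)<1$. This lower bound is concave in $t$ and vanishes at $0$. For $\gamma T\ge\omega_n\sqrt n$, both $z_T$ and $\overline z_T$ are therefore at least $c\,\omega_n/(2\sqrt n)$. Summing over these directions, which are orthogonal to each other and to $w_*$, gives $\err_T^2\ge pc^2\omega_n/16$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:pos}} (Convergent population path)]
For $t\ge1$, let $r_t=\min\{r\ge1:\Psi(r)\ge4\log t\}$, so that $\PP(\|X\|>r_t)\le t^{-4}$. Writing $1/r_t=\int_{r_t}^\infty r^{-2}dr$, we find
\begin{equation}\label{eq:div}
\sum_{t\ge1}\frac1{tr_t}=\int_1^\infty\frac1{r^2}\sum_{1\le t\le e^{\Psi(r)/4}}\frac1t\;dr\ge\frac{\cI(\mu)}4=\infty .
\end{equation}

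Set $u_t=w_t-w_*$, $z_t=\ip X{u_t}$ and
\[
g(z)=\ell'(Y,\ip X{w_*}+z)-\ell'(Y,\ip X{w_*}),\qquad\Delta_t=g(z_t)z_t\ge0 .
\]
The random function $g$ is nondecreasing, with $g(0)=0$ and $|g|\le2L$. We have $\nabla\cL(w_t)=\E[g(z_t)X]$, so \eqref{eq:fejer} gives
\begin{equation}\label{eq:energy}
\gamma\sum_{t\ge0}\E\Delta_t\le\|w_*\|^2 .
\end{equation}
By (SC), $g'(a)\le e^{\nu|z|}g'(a-z)$. Integrating over $a$ between $0$ and $z$ yields $|g(z)|\le e^{\nu|z|}|g(-z)|$.

For $1\le s<t$, we claim that
\begin{equation}\label{eq:pointwise}
\begin{split}
-g(z_s)z_t\le\Delta_s+\sqrt{t/s}\,\Delta_t&+\|w_*\|\,r_t\,|g(z_s)|\,\mathbf 1\{t\le se^{2\nu|z_s|}\}\\
&+2L\|w_*\|\,\|X\|\,\mathbf 1\{\|X\|>r_t\}.
\end{split}
\end{equation}
We may assume that $z_s$ and $z_t$ have opposite signs, so the left side is $|g(z_s)||z_t|$. If $|z_t|\le|z_s|$, the first term suffices. If $|z_t|>|z_s|$ and $t>se^{2\nu|z_s|}$, then $-z_s$ lies between $0$ and $z_t$. Thus $|g(z_s)|\le\sqrt{t/s}\,|g(z_t)|$, and the second term suffices. In the remaining case, we use $|z_t|\le\|w_*\|\|X\|$ and one of the last two terms.

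Define $B_t=\gamma\sum_{1\le s<t}\E[|g(z_s)|\mathbf 1\{t\le se^{2\nu|z_s|}\}]$. Since $\sum_{s<t\le se^a}1/t\le a$ for $a\ge0$, \eqref{eq:energy} implies
\begin{equation}\label{eq:B}
\sum_{t\ge1}\frac{B_t}t\le2\nu\gamma\sum_{s\ge1}\E\Delta_s<\infty .
\end{equation}
For $1\le m<t$, we use \eqref{eq:pointwise}, $\sum_{1\le s<t}\sqrt{t/s}\le2t$ and $\E[\|X\|\mathbf 1\{\|X\|>r_t\}]\le\kappa t^{-2}$ to obtain
\begin{align*}
\|u_t\|^2&=\ip{u_m}{u_t}-\gamma\sum_{s=m}^{t-1}\E[g(z_s)z_t]\\
&\le\ip{u_m}{u_t}+\gamma\sum_{s\ge m}\E\Delta_s+2\gamma t\,\E\Delta_t+\|w_*\|r_tB_t+\frac{2\gamma\kappa L\|w_*\|}t .
\end{align*}
Suppose that $\|u_t\|^2$ decreases to some $c>0$. Fix $m$ such that the second term is at most $c/4$. The first term tends to zero because $u_t\rightharpoonup0$, and so does the last. Dividing by $tr_t$ and using $r_t\ge1$, we get for all large $t$
\[
\frac c{2tr_t}\le2\gamma\,\E\Delta_t+\|w_*\|\frac{B_t}t .
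\]
The right side is summable by \eqref{eq:energy} and \eqref{eq:B}. This contradicts \eqref{eq:div}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:geo}} (Geometry of the segments)]
Write $\theta=\theta_j$, $\eta=\eta_j$ and $u=d_k-sa_k$, where $\eta\le s\le2\theta$.

(i) We have $\|u\|^2=1+s^2$ and $\ip u{a_k}=-s$. The length is $\sin\theta-\theta^2$, and $\theta\le1/4$.

(ii) For $l=(j,i-m)$ with $1\le m<i$, we have $\ip u{a_l}=\sin(m\theta)-s\cos(m\theta)$. If $m=1$, this is at least $\sin\theta-s\ge\theta^2-\eta$. If $m\ge2$, it is nonnegative because $s\le2\theta\le\tan(m\theta)$. For $l=(j-1,i')$,
\[
\ip u{a_l}=\cos(i'\theta_{j-1})\big(\cos(i\theta)+s\sin(i\theta)\big)\ge0 .
\]
For earlier blocks, $a_l$ is orthogonal to $e_j$ and $e_{j+1}$.

(iii) Within block $j$, write $d_i,a_i$ for $d_{(j,i)},a_{(j,i)}$, and extend the formulas to $i=0$. Let $p_i=d_i-\eta a_i$. For $i\ge1$, this is the end of $S_{(j,i)}$. Since $d_{i-1}=\cos\theta\,d_i-\sin\theta\,a_i$, the start of $S_{(j,i)}$ differs from $p_{i-1}$ by
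\[
(1-\cos\theta)d_i+\theta^2a_i-\eta(a_i-a_{i-1}),
\]
which has norm at most $3\theta^2$. Also $\|p_0-e_j\|=\|p_{N_j}-e_{j+1}\|=\eta\le\theta$. Thus block $j$ contributes at most $3N_j\theta^2+2\theta\le7\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:shadow}} (Inexact gradient descent: Lower bound)]
By \eqref{eq:lac} and induction, $\gamma q_k\le\theta(k)^2$ for all $k$. We define a sequence $(y_t)$ in phases, beginning with phase $1$ and $y_0$ at the start of $S_1$. In phase $k$, let $y'=y_t+\gamma\varphi_k(y_t)a_k$. If $y'\in S_k$, set $y_{t+1}=y'$. Otherwise, let $y_{t+1}$ be the start of $S_{k+1}$ and enter phase $k+1$.

Since $\varphi_k\ge b_k>0$, phase $k$ has a finite number $t_k$ of steps. The last one overshoots the end of $S_k$ by at most $\theta(k)^2$. By Lemma \ref{lem:geo}(i),
\begin{equation}\label{eq:steps}
\theta(k)/2\le\sum_{t\text{ in phase }k}\gamma\varphi_k(y_t)\le\theta(k).
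\end{equation}
By \eqref{eq:angle}, the errors $\|y_{t+1}-Gy_t\|$ in phase $k$ therefore sum to at most $5\theta(k)^2$ plus the gap between $S_k$ and $S_{k+1}$. Note that $\sum_k\theta(k)^2=\pi\Theta/2$. Nonexpansiveness and Lemma \ref{lem:geo}(iii) give, for all $t$,
\[
\|u_t-y_t\|\le\|e_0-y_0\|+\sum_{s<t}\|y_{s+1}-Gy_s\|\le\tfrac{5\pi}2\Theta+7\Theta\le15\Theta .
\]
As $\|y_T\|\ge1$, this proves the claim for $u_T$.

For the average, \eqref{eq:steps} and \eqref{eq:lac} imply
\[
\frac{t_k}{t_{k+1}}\le\frac{2\theta(k)\,q_{k+1}}{\theta(k+1)\,b_k}\le\Theta .
\]
Let $T$ be in phase $k$. If $k\ge3$, then at most $t_1+\dots+t_{k-2}\le2\Theta t_{k-1}\le2\Theta T$ of the points $y_1,\dots,y_T$ precede phase $k-1$. If $k\le2$, there are no such points. Each of them is within distance $4$ of $y_T$. By Lemma \ref{lem:geo}(i) and (iii), all other points are within distance $9\Theta$ of $y_T$. Hence $\|\overline y_T-y_T\|\le17\Theta$ and $\|\overline u_T\|\ge1-32\Theta$.
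\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:neg}} (Non-convergent population path)]
We apply Lemma \ref{lem:shadow} to $f(u)=\cL(w_*+u)$. Since $w_*=-e_0$, we then have $u_t=w_t-w_*$.

\emph{Step 1: The angles.} Since $\cI(\mu)<\infty$, the function $\Psi$ is finite everywhere, that is, $\mu$ has unbounded support. For a large constant $J$ and $j\ge1$, let
\[
\tau_j=2^jJ,\qquad r_j=\min\{r\ge1:\Psi(r)\ge\tau_j\}.
\]
We have $r_1\to\infty$ as $J\to\infty$. Once $r_1>1$, minimality gives $\mu([r_j,\infty))\ge e^{-\tau_j}$. Moreover,
\[
\sum_{j\ge1}\frac{\tau_j}{r_j}=\int_{r_1}^\infty\frac1{r^2}\sum_{j:\,\tau_j\le\Psi(r)}\tau_j\;dr\le2\int_{r_1}^\infty\frac{\Psi(r)}{r^2}\,dr\to0\qquad\text{as }J\to\infty .
\]
Set $\alpha_j=8\tau_j/r_j+\tau_j^{-1/2}$ and $N_j=\lfloor\pi/(2\alpha_j)\rfloor$. For large $J$, we have $\alpha_j\le\theta_j\le2\alpha_j$. Taking $J$ and $N_0$ large thus ensures $\Theta\le\varepsilon/64$. With $\Lambda_j=\tau_j/N_j=\frac2\pi\tau_j\theta_j$, we record that for $j\ge1$,
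\begin{equation}\label{eq:par}
\theta_j\ge\tau_j^{-1/2},\qquad\Lambda_j\ge\tfrac12\sqrt{\tau_j},\qquad r_j\theta_j\ge8\tau_j,\qquad r_j\theta_j^2\ge8\Lambda_j .
\end{equation}
The further requirements below only ask $J$ to exceed an absolute constant.

\emph{Step 2: The form of the model.} Let
\[
x_k=a_k\quad\text{in block }0,\qquad x_k=\frac{a_k-\theta_je_0}{(1+\theta_j^2)^{1/2}}\quad\text{in block }j\ge1 .
\]
These are unit vectors with $\|x_k-a_k\|\le\theta(k)$. Since $a_{(j,N_j)}=-e_j$, they have dense span, and $x_{(0,N_0)}=w_*$. We take $\mu_k=c_k\,\mu|_{[R_k,\infty)}$, with $c_k,R_k>0$ to be chosen. By \eqref{eq:loggrad}, $\nabla f(u)=-\sum_k\varphi_k(u)x_k$, where
\[
\varphi_k(u)=\int\rho\,\big[\sigma(-\rho\ip{w_*+u}{x_k})-\sigma(-\rho\ip{w_*}{x_k})\big]\,\mu_k(d\rho).
\]
On all of $\cH_0$, we have $|\varphi_k|\le q_k:=\int\rho\,\mu_k(d\rho)$.

We will choose the parameters and numbers $b_k>0$ such that $\sum_kc_k<\infty$, \eqref{eq:lac} holds, and
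\begin{equation}\label{eq:goal}
\varphi_k(u)\ge b_k\qquad\text{and}\qquad\sum_{l<k}|\varphi_l(u)|\le2\theta(k)b_k\qquad\text{for }u\in S_k .
\end{equation}
These conditions imply \eqref{eq:angle}. Indeed, \eqref{eq:lac} gives $\sum_{l>k}q_l\le2q_{k+1}\le\theta(k)b_k$, and replacing $x_k$ by $a_k$ costs at most $\theta(k)\varphi_k(u)$.

\emph{Step 3: Blocks $j\ge1$.} For $k=(j,i)$, let $R_k=r_j$, choose $c_k$ such that
\[
q_k=\exp(-\tau_j-i\Lambda_j),
\]
and set $b_k=q_k/4$. Then $c_k\le e^{-i\Lambda_j}$, which is summable over $(j,i)$ by \eqref{eq:par}. Also $q_k\ge e^{-2\tau_j}$, and the $q_k$ of block $j$ sum to at most $e^{-\tau_j}$.

Suppose that $k+1$ is in block $j$ and $k$ is not in block $0$. Since $\tau_j=2\tau_{j-1}$, we have $q_{k+1}=e^{-\Lambda_j}q_k$, also across a block boundary. For large $J$, this gives \eqref{eq:lac}:
\[
q_{k+1}/b_k=4e^{-\Lambda_j}\le\tau_j^{-3/2}\le\theta(k)\theta(k+1)^2 .
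\]

The segments of the blocks $j\ge1$ are orthogonal to $e_0$. For $u\perp e_0$ and $k$ in block $j$,
\[
\ip{w_*}{x_k}=\frac{\theta_j}{(1+\theta_j^2)^{1/2}},\qquad\ip{w_*+u}{x_k}=\frac{\theta_j+\ip u{a_k}}{(1+\theta_j^2)^{1/2}} .
\]
On $S_k$, the second quantity is nonpositive by Lemma \ref{lem:geo}(i). Using $\sigma(-a)\le e^{-a}$ and \eqref{eq:par}, we obtain $\varphi_k\ge(\frac12-e^{-4\tau_j})q_k\ge b_k$ on $S_k$. The same formulas show that, for $0<m\le\theta_j$,
\begin{equation}\label{eq:pull}
u\perp e_0\ \text{ and }\ \theta_j+\ip u{a_k}\ge m\quad\Longrightarrow\quad|\varphi_k(u)|\le q_ke^{-r_jm/2}.
\end{equation}

Now let $u\in S_k$ with $k=(j,i)$, and consider the indices $l<k$ outside block $0$. We follow the cases of Lemma \ref{lem:geo}(ii).
\begin{itemize}
\item If $l$ is in a block $j'\le j-2$, then $\ip u{x_l}=0$, so $\varphi_l(u)=0$.
\item If $l=(j,i-1)$, then \eqref{eq:pull} with $m=\theta_j^2$ gives $|\varphi_l(u)|\le q_le^{-4\Lambda_j}=q_ke^{-3\Lambda_j}$.
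\item For the other $l$ in a block $j'\in\{j-1,j\}$, \eqref{eq:pull} with $m=\theta_{j'}$ gives $|\varphi_l(u)|\le q_le^{-4\tau_{j'}}$. These terms sum to at most $2e^{-5\tau_j/2}\le2q_ke^{-\tau_j/2}$.
\end{itemize}
For large $J$, the total is at most
\begin{equation}\label{eq:half}
q_k\big(e^{-3\Lambda_j}+2e^{-\tau_j/2}\big)\le\tfrac14\tau_j^{-1/2}q_k\le\theta(k)b_k .
\end{equation}

\emph{Step 4: Block $0$.} Let $K=N_0+N_1$ be the last index of block $1$, and set $\beta=\theta_0\theta_1b_K/N_0$. For $1\le k\le N_0$, let $h_k=\ip{w_*}{x_k}=\sin(k\theta_0)\ge\theta_0^2$. Given $R_k$, choose $c_k$ such that
\[
\int\rho\,\sigma(-\rho h_k)\,\mu_k(d\rho)=\beta .
\]
This is possible because $\mu$ has unbounded support. Then $|\varphi_k(u)|\le\beta$ whenever $\ip u{a_k}\ge0$. For $u\in S_k$, we have $\ip u{a_k}\le-\theta_0^2$. Since $\frac12e^{-a}\le\sigma(-a)\le e^{-a}$ for $a\ge0$,
\[
\sigma(-\rho\ip{w_*+u}{x_k})\ge\sigma(-\rho(h_k-\theta_0^2))\ge\tfrac12e^{\rho\theta_0^2}\,\sigma(-\rho h_k).
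\]
Hence $\varphi_k\ge b_k:=(\frac12e^{R_k\theta_0^2}-1)\beta$ on $S_k$. We choose $R_{N_0},R_{N_0-1},\dots,R_1$ in this order, each so large that \eqref{eq:lac} holds for its index. This is possible because $q_{k+1}$ is already fixed when $R_k$ is chosen.

Now \eqref{eq:lac} holds for all $k$, so the sequence $(b_k)$ is decreasing. Let $u\in S_k$, and let $l<k$ be in block $0$. Since $\eta_0=\theta_0^2$, Lemma \ref{lem:geo}(ii) gives $\ip u{a_l}\ge0$, with equality if $k>K$. The contribution of block $0$ to the sum in \eqref{eq:goal} therefore vanishes for $k>K$. For $k\le K$, it is at most $N_0\beta\le\theta(k)b_k$. Together with \eqref{eq:half}, this proves \eqref{eq:goal}.

\emph{Step 5: Normalization.} Conditions \eqref{eq:lac} and \eqref{eq:goal} are preserved when all $c_k$ and $b_k$ are multiplied by the same positive constant. Choose this constant so small that $\sum_kc_k\le1/2$ and $q_1\le\kappa^2M\theta_0^2$. Then $\sum_k\mu_k\le\mu/2$, so the model is well defined and satisfies (Mom). For every admissible $\gamma$, the map $\Id-\gamma\nabla f$ is nonexpansive and $\gamma q_1\le\theta_0^2$. Lemma \ref{lem:shadow} yields the lower bound $1-32\Theta\ge1-\varepsilon/2$.
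\end{proof}

\end{document}
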